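\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\bad}{\mathrm{bad}}

\title{A Short Classical Proof for Instrumental Rejection Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short classical proof of the approximate rejection sampling theorem that Wiebe, Kapoor, Granade and Svore use to train Boltzmann machines. Their theorem bounds both the acceptance probability of a sampler and the fidelity of its output. We deduce the second bound from the first in one line. The argument needs neither the quantum states and simulation lemma of the original proof nor the total variation estimates of later treatments. It gives fidelity $\sqrt{1-\epsilon}$, which is optimal, where the theorem asks for $1-\epsilon$. We also recover the bounds on training cost and gradient error.
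\end{abstract}

\section{Introduction}

In 1951, von Neumann showed how to turn samples from one distribution into samples from another by discarding some of them~\cite{vN}. His method needs a uniform bound on the ratio of the two distributions, and for a Gibbs distribution a useful bound is seldom available. A natural remedy is to guess a bound and clip any acceptance probability that exceeds one. Wiebe, Kapoor, Granade and Svore based a training algorithm for Boltzmann machines on this idea and named it Instrumental Rejection Sampling (IRS). Their main result~\cite[Theorem~1]{WKGS} says that clipping a fraction $\epsilon$ of the target's mass costs at most a factor $1-\epsilon$ in both fidelity and acceptance probability.

The original proof adapts a calculation of Wiebe, Kapoor and Svore~\cite{WKS} for quantum rejection sampling~\cite{ORR}. First, it builds a quantum state with a sample register and a coin register. Second, it computes and normalizes the post-selected state. Third, it estimates the overlap with the target, treating clipped and unclipped configurations separately. Finally, it uses a simulation lemma to return to a classical algorithm.

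The clipped sampler has also been studied classically. Its output distribution appears in work of Tierney~\cite{Tierney}, and Eikema et al.~\cite{Eikema} analyze it under the name quasi-rejection sampling. Flamich and Wells~\cite{FW}, refining a scheme of Block and Polyanskiy~\cite{BP}, compute its total variation error exactly. The shortest treatment that we know is due to Shin, Pang and Jun~\cite[Lemma~1]{SPJ}. They observe that the target dominates a multiple of the output distribution, use the residual measure to write the target as a mixture, and conclude that the total variation distance is at most $\epsilon$. They do not state a fidelity bound there, but the one in~\cite{WKGS} follows on appending the standard relations
\begin{equation}\label{eq:tv}
\sum_x\sqrt{p(x)q(x)}\ \ge\ \sum_x\min\{p(x),q(x)\}\ =\ 1-\mathrm{TV}(p,q).
\end{equation}

Here we bound the fidelity directly by the acceptance probability, which has to be computed in any case. One inequality then replaces the remaining steps of either route, as Table~\ref{tab:proofs} shows.

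Our contribution is this shortening of an argument that was already elementary. The sampler is that of~\cite{WKGS}, and the pointwise domination we use is the one observed in~\cite{SPJ}. An equivalent estimate on the clipped configurations, and the value $\sqrt{1-\epsilon}$, occur inside the quantum calculation in~\cite[(A14)--(A15)]{WKS}. Our last line is an instance of the comparison between R\'enyi divergences of orders $1/2$ and $\infty$~\cite{vEH}, and Regula, Lami and Datta~\cite[Theorem~5]{RLD} prove a counterpart of the fidelity bound for noncommuting operators. The proof below invokes none of these results.

\begin{table}[t]
\centering\small
\begin{tabular}{|p{2.3cm}|p{3.8cm}|p{3.8cm}|p{2.5cm}|}
\hline
 & Original proof~\cite{WKGS} & \cite{SPJ} followed by~\eqref{eq:tv} & This paper\\
\hline
Auxiliary objects & Two-register state, post-selected state & Residual measure, total variation distance & None\\
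\hline
Further steps & Normalize the state, split the overlap, bound it, simulate classically & Form a mixture, bound the distance, convert it to an overlap, bound the fidelity & Inequality~\eqref{eq:fid}\\
\hline
Final bound & $1-\epsilon$ & $1-\epsilon$ & $\sqrt{1-\epsilon}$\\
\hline
\end{tabular}
\caption{What each proof needs for the fidelity bound, beyond the probabilities of the outcomes of one trial.}
\label{tab:proofs}
\end{table}

\section{Clipped Rejection Sampling}

Let $P\ge0$ be a function on a finite set of configurations, with $Z=\sum_xP(x)>0$. We want samples from $P/Z$ and can draw them from an instrumental distribution $Q$. We are given an estimate $Z_Q>0$ of $Z$ and a threshold $\kappa_A>0$, and we write
\[
c=\kappa_AZ_Q,\qquad \bad=\{x: P(x)>c\,Q(x)\}.
\]
A \emph{trial} draws $x$ from $Q$ and accepts it with probability $\min\{1,P(x)/(cQ(x))\}$. This takes one sample from $Q$, one evaluation each of $P$ and $Q$, one uniform random number and $O(1)$ arithmetic operations. A trial is therefore efficient whenever $P$ and $Q$ can be evaluated efficiently and $Q$ can be sampled efficiently.

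Let $a$ be the probability that a trial accepts, and let $\tilde P$ be the distribution of $x$ given acceptance. The algorithm repeats independent trials until one accepts. If $a>0$, it uses $1/a$ trials on average and returns $x$ with probability $\sum_{t\ge0}(1-a)^ta\tilde P(x)=\tilde P(x)$. Its guarantees are as follows.

\begin{theorem}\label{thm:main}
Suppose that $\sum_{x\in\bad}\bigl(P(x)-\kappa_AZ_QQ(x)\bigr)\le\epsilon Z$, where $0\le\epsilon<1$. Then
\[
a\ \ge\ \frac{(1-\epsilon)Z}{\kappa_AZ_Q}
\qquad\text{and}\qquad
\sum_x\sqrt{\tilde P(x)P(x)}\ \ge\ \sqrt{(1-\epsilon)Z}\ \ge\ (1-\epsilon)\sqrt Z .
\]
\end{theorem}

\begin{proof}
A trial draws and accepts $x$ with probability $\min\{P(x),cQ(x)\}/c$. Summing over $x$ gives
\begin{equation}\label{eq:acc}
ca\ =\ Z-\sum_{x\in\bad}\bigl(P(x)-cQ(x)\bigr)\ \ge\ (1-\epsilon)Z.
\end{equation}
The probability of drawing and accepting $x$ is also $a\tilde P(x)$, so $P(x)\ge ca\,\tilde P(x)$. Hence
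\begin{equation}\label{eq:fid}
\sum_x\sqrt{\tilde P(x)P(x)}\ \ge\ \sqrt{ca}\,\sum_x\tilde P(x)\ =\ \sqrt{ca},
\end{equation}
and both claims follow from~\eqref{eq:acc}.
\end{proof}

Theorem~\ref{thm:main} gives all of~\cite[Theorem~1]{WKGS}, whose bounds are vacuous for $\epsilon\ge1$. Two conventions are inherited from the proof given there. The set $\bad$ contains \emph{every} configuration above the threshold. (Otherwise one could take it to be empty, with $\epsilon=0$ and $c<Z$, and conclude that $a>1$.) Also, efficiency refers to the cost of a trial, while the bound on $a$ controls the number of trials.

The fidelity $\sqrt{1-\epsilon}$ cannot be improved, even with a different acceptance rule. Take two configurations, $c=Z=1$, $Q=(1-\delta,\delta)$ and $P=(1-\epsilon-\delta,\epsilon+\delta)$, where $0<\delta<1-\epsilon$. The hypothesis holds with equality. Any rule with $a\ge1-\epsilon$ has $\tilde P(2)\le\delta/(1-\epsilon)$. Its fidelity is thus at most $\sqrt{1-\epsilon}+\sqrt{\delta/(1-\epsilon)}$, and $\delta$ can be arbitrarily small.

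To apply the theorem we need a value of $\epsilon$. In~\cite[Lemma~1]{WKGS} one is obtained from Markov's inequality and the divergence $D_2=\frac12\sum_x(P(x)/Z-Q(x))^2/Q(x)$. The familiar device of completing a square gives that bound with a constant four times smaller.

\begin{lemma}\label{lem:d2}
If $Q(x)>0$ for all $x$, then
\[
\frac1Z\sum_{x\in\bad}\bigl(P(x)-cQ(x)\bigr)\ \le\ \frac{Z(2D_2+1)}{4\kappa_AZ_Q}.
\]
\end{lemma}

\begin{proof}
Since $(P-2cQ)^2\ge0$, we have $P-cQ\le P^2/(4cQ)$ at every configuration. Sum over $\bad$, extend the sum on the right to all $x$, and use $\sum_xP(x)^2/Q(x)=Z^2(2D_2+1)$.
\end{proof}

\section{Training Boltzmann machines with the clipped sampler}

We now recover the consequences drawn in~\cite{WKGS}. A Boltzmann machine has a binary unit $x_i$ at each vertex of a graph, which we take to be connected with $\mathcal E\ge1$ edges. Its unnormalized distribution is
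\[
P(x)=\exp\Bigl(\sum_ib_ix_i+\sum_{\text{edges }ij}w_{ij}x_ix_j\Bigr).
\]
Training maximizes the average log-likelihood of $N_{\rm train}$ vectors on the visible units, less a penalty $\lambda\|w\|^2/2$. The derivatives of this objective with respect to $w_{ij}$ and $b_i$ are
\begin{equation}\label{eq:grad}
\langle x_ix_j\rangle_{\rm data}-\langle x_ix_j\rangle_{\rm model}-\lambda w_{ij}
\qquad\text{and}\qquad
\langle x_i\rangle_{\rm data}-\langle x_i\rangle_{\rm model}.
\end{equation}
The model average is over $P/Z$. The data average is over $P/Z$ conditioned on the visible units being clamped to a uniformly chosen training vector.

\subsection{Cost of training}

In each epoch, IRS draws one model sample and one clamped sample per training vector. It estimates~\eqref{eq:grad} by sample means and takes a gradient step. Each target, clamped or not, has its own product distribution $Q$ of full support and its own mean-field estimate
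\begin{equation}\label{eq:mf}
\log Z_Q=\sum_xQ(x)\log\frac{P(x)}{Q(x)}.
\end{equation}
As in~\cite{WKGS}, the distributions $Q$ are supplied by a subroutine. We charge unit cost for queries to it, random draws and arithmetic operations, including exponentials and logarithms. The following is~\cite[Theorem~2]{WKGS}.

\begin{theorem}\label{thm:cost}
Let $\kappa_A\ge1$, and suppose that every target met during training satisfies the hypothesis of Theorem~\ref{thm:main} with $1-\epsilon\in\Omega(1)$. Then $N_{\rm epoch}$ epochs have expected cost $O(N_{\rm epoch}N_{\rm train}\kappa_A\mathcal E)$.
\end{theorem}

The proof, given in the appendix, needs only the acceptance bound~\eqref{eq:acc}.

\subsection{Error in the gradients}

The domination $P\ge ca\tilde P$ also controls the bias of the sample means. Suppose that we estimate~\eqref{eq:grad} from $N_{\rm samp}$ independent samples of each kind. The clamped samples either use independent uniformly chosen training vectors or use each training vector once.

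\begin{corollary}\label{cor:grad}
If the model and all the clamped targets satisfy the hypothesis of Theorem~\ref{thm:main}, then the expected Euclidean error of the estimated gradient is at most
\[
\sqrt{2\mathcal E+1}\,\Bigl(\frac1{\sqrt{N_{\rm samp}}}+2\epsilon\Bigr).
\]
\end{corollary}

This is also proved in the appendix. By Lemma~\ref{lem:d2}, we may take $\epsilon$ to be the largest value of $Z(2D_2+1)/(4\kappa_AZ_Q)$ among these targets. The result is an explicit form of~\cite[Corollary~1]{WKGS} in the regime $D_2\gg1$ considered there.

\section{Outlook}

Inequality~\eqref{eq:fid} uses neither the set $\bad$ nor a formula for $\tilde P$. It holds for every rule that has $a>0$ and accepts a proposed $x$ with probability at most $P(x)/(cQ(x))$. One may, for example, round acceptance probabilities down or replace $P$ in the acceptance test by a cheaper lower bound. In each case the fidelity with $P/Z$ is at least $\sqrt{ca/Z}$, so only the new acceptance probability has to be estimated. Whether such cheaper rules speed up training in practice is a question for experiment.

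\appendix
\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:cost}}

Jensen's inequality applied to~\eqref{eq:mf} gives $Z_Q\le Z$. By Theorem~\ref{thm:main}, a sample therefore takes at most $\kappa_A/(1-\epsilon)\in O(\kappa_A)$ trials on average. A connected graph has at most $\mathcal E+1$ vertices, so a trial costs $O(\mathcal E)$. Because $Q$ is a product distribution, \eqref{eq:mf} reduces to a sum of one term per vertex and one per edge, so $Z_Q$ also costs $O(\mathcal E)$. The same is true of adding a sample to the running means and of taking a gradient step. Multiplying by the $2N_{\rm epoch}N_{\rm train}$ samples gives the claim.\qed

\subsection{Proof of Corollary~\ref{cor:grad}}

For each target, the proof of Theorem~\ref{thm:main} gives $P/Z\ge(1-\epsilon)\tilde P$. Thus $\tilde P(A)-P(A)/Z\le\epsilon$ for every event $A$. Applying this also to the complement of $A$ gives $|\tilde P(A)-P(A)/Z|\le\epsilon$.

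Each sample mean used for~\eqref{eq:grad} is an average of $N_{\rm samp}$ independent indicators. It therefore has bias at most $\epsilon$ and standard deviation at most $1/(2\sqrt{N_{\rm samp}})$. By the triangle inequality, each component of the gradient has root-mean-square error at most $2\epsilon+1/\sqrt{N_{\rm samp}}$. There are at most $2\mathcal E+1$ components, and the error vector $\Delta$ satisfies $\mathbb E\|\Delta\|_2\le(\mathbb E\|\Delta\|_2^2)^{1/2}$. This gives the stated bound.\qed

\end{document}
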